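# ON THE NUMBER OF LAGRANGE MULTIPLIERS IN LIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fritz John conditions with Clarke derivatives are studied for a locally Lipschitz minimization problem having a set constraint and a finite-dimensional cone constraint, the cone having interior. When the set has a convex tangent cone, Craven obtained such conditions with a measure as multiplier. It is shown that a single multiplier suffices for all such problems, on a given convex cone of directions, exactly when the set is tangent to every Lipschitz arc whose velocities lie in a polytope of nonzero vectors of that cone. If the cone has dimension $n$, and tangency is assumed only for arcs of dimension at most $d$, then $n-d+1$ multipliers suffice. This number is best possible for all $1\le d\le n$. In Hilbert space, any prescribed probability measure on a circle can be the only multiplier, up to a factor.

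2020 *Mathematics subject classification*: 90C30, 49J52, 52A35.

## 1. Introduction and preliminaries

Let $a$ be a local minimum of the problem

$$(1)\qquad \operatorname*{Minimize}_{x\in X} f(x)\ \text{ subject to } -g(x)\in S,\ x\in\Delta .$$

Throughout, $X$ is a real normed space, $\Delta\subset X$, $Y$ is *finite-dimensional*, $S\subsetneq Y$ is a closed convex cone with interior, and $f\colon X\to\mathbf R$ and $g\colon X\to Y$ are locally Lipschitz. Fix $e\in\operatorname{int}S$. The dual cone $S^*$ has the compact convex base $B=\{b\in S^*\colon\langle b,e\rangle=1\}$. Write $bg=\langle b,g(\cdot)\rangle$, and denote the Clarke derivative by

$$f^0(a;v)=\limsup_{y\to a,\ \alpha\downarrow0}\alpha^{-1}[f(y+\alpha v)-f(y)].$$

The *tangent* (contingent) *cone* of $\Delta$ at $a$ consists of those $v$ for which $\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(a+tv,\Delta)=0$.

When this tangent cone $V$ is convex, Craven [4, Theorem 3] obtained $\tau\ge0$ and a nonnegative measure $\rho$ on $B$, not both zero, such that

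$$(2)\qquad (\forall v\in V)\ \ \tau f^0(a;v)+\int_B(bg)^0(a;v)\,\rho(db)\ge0,\qquad \int_B bg(a)\,\rho(db)=0 .$$

Since $(bg)^0(a;v)$ is only sublinear in $b$, the measure cannot simply be replaced by its resultant. Craven points this out, but states that the condition with one multiplier does hold for $S=\mathbf R^m_+$. The question considered here is how far $\rho$ can in fact be simplified.

Let $V\subset X$ now be any convex cone. Problem (1) will be said to *have $k$ multipliers on $V$* if there are $\tau\ge0$ and $\lambda_1,\dots,\lambda_k\in S^*$, not all zero, with

$$(3)\qquad (\forall v\in V)\ \ \tau f^0(a;v)+\sum_{j=1}^k(\lambda_jg)^0(a;v)\ge0,\qquad \langle\lambda_j,g(a)\rangle=0\ \ (1\le j\le k).$$

Equivalently, (2) holds with $\rho$ supported by at most $k$ points. For given $\Delta$, $a$ and $V$, we say that *$k$ multipliers suffice* if this is so for every $Y$, $S$, $f$ and $g$ for which $a$ is a local minimum of (1).

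For $S=\mathbf R^m_+$ and $\Delta$ closed in a Banach space, Clarke's rule [2, Theorem 6.1.1] gives one multiplier on the Clarke tangent cone. That cone may be $\{0\}$ even when the tangent cone is $X$. Larger convex subcones of the tangent cone have been used in necessary conditions by Hiriart-Urruty [7] and Ward [11]. Theorem 1 determines all the convex cones on which one multiplier suffices, in the spirit of Gould and Tolle's characterization [6] for differentiable problems. Theorem 2 deduces that $\Delta$ must be large for this to happen. Theorems 3 and 4 give sharp bounds for $k$. In particular, under Craven's hypothesis with $X=\mathbf R^n$ and $S=\mathbf R^m_+$, the number needed in the worst case is exactly $\min(n,m)$, which corrects the statement just quoted. Theorem 5 shows that general measures cannot be avoided when $X$ is a Hilbert space.

A *$V$-arc* is a map $\gamma\colon[0,t_0]\to X$, with $t_0>0$ and $\gamma(0)=a$, such that for some polytope $C\subset V\setminus\{0\}$,

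$$(4)\qquad (t-s)^{-1}[\gamma(t)-\gamma(s)]\in C\quad\text{whenever } s<t .$$

(A polytope is the convex hull of finitely many points.) The *dimension* of $\gamma$ is that of the linear span of the vectors $\gamma(t)-a$, and $\dim V$ is the dimension of the span of $V$. The set $\Delta$ *touches* $\gamma$ if

$$\liminf_{t\downarrow0}t^{-1}\operatorname{dist}(\gamma(t),\Delta)=0 .$$

Thus $V$ lies in the tangent cone exactly when $\Delta$ touches every $V$-arc of dimension one.

Let $B_0=\{b\in B\colon bg(a)=0\}$, and define the convex sets

$$D=\{v\in V\colon f^0(a;v)<0\},\qquad D(b)=\{v\in D\colon (bg)^0(a;v)<0\}.$$

For fixed $v$, the difference quotients defining $(bg)^0(a;v)$ are uniformly Lipschitz in $b$. Hence $(bg)^0(a;v)$ is continuous in $b$.

**LEMMA 1.** *Problem (1) fails to have $k$ multipliers on $V$ if and only if $D\ne\varnothing$ and every $k$ of the sets $D(b)$, $b\in B_0$, repetitions allowed, have a common point.*

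PROOF. Suppose that (3) holds. If every $\lambda_j=0$, then $D=\varnothing$. Otherwise the nonzero $\lambda_j$ are positive multiples of points $b_j\in B_0$, and a common point of the $D(b_j)$ would violate (3).

Conversely, if $D=\varnothing$, take $\tau=1$ and all $\lambda_j=0$. If $D(b_1)\cap\dots\cap D(b_k)=\varnothing$, then the convex functions $f^0(a;\cdot)$ and $(b_jg)^0(a;\cdot)$ are never simultaneously negative on $V$. By the alternative theorem of [5], some nontrivial nonnegative combination of them is nonnegative on $V$. This is (3). ∎

The next lemma uses smoothing, as in Warga [12]. It is related to the multidirectional mean value inequalities of Clarke and Ledyaev [3].

**LEMMA 2.** *If (1) does not have one multiplier on $V$, then there are a $V$-arc $\gamma$ and $\varepsilon>0$ such that, for all small $t>0$,*

$$(5)\qquad f(\gamma(t))\le f(a)-\varepsilon t,\qquad (\forall b\in B)\ \ bg(\gamma(t))\le-\varepsilon t .$$

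PROOF. Take $a=0$. By Lemma 1, $D$ and all $D(b)$, $b\in B_0$, are nonempty. Since $B_0$ is compact, there are $v_1,\dots,v_N\in D$, numbers $\varepsilon,r>0$, and a relatively open set $U\supset B_0$ in $B$, with the following properties. The functions $f$ and $g$ are Lipschitz for $\|y\|\le r$; each $f^0(0;v_i)\le-2\varepsilon$; and for each $b\in U$ there is an $i$ for which

$$(6)\qquad bg(y+\alpha v_i)-bg(y)\le-2\varepsilon\alpha\qquad(\|y\|<r,\ 0<\alpha<r).$$

Choose $\eta>0$ so small that the compact convex set $B_1=\{b\in B\colon bg(0)\ge-\eta\}$ lies in $U$. Let $C$ be the convex hull, and $E$ the span, of the $v_i$. Then $f^0(0;\cdot)\le-2\varepsilon$ on $C$, so $0\notin C$.

For $0<\delta<r/2$, let $g_\delta$ be the convolution of $g|_E$ with a smooth probability density supported in the $\delta$-ball of $E$. Let $x\in E$ with $\|x\|\le r/2$. From (6),

$$(\forall b\in B_1)\quad \min_{v\in C}\langle b,g_\delta'(x)v\rangle\le-2\varepsilon .$$

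The minimax theorem for a bilinear function on $B_1\times C$ gives one vector $v(x)\in C$ with $\langle b,g'_\delta(x)v(x)\rangle\le-2\varepsilon$ for all $b\in B_1$. (If $B_1$ is empty, any $v(x)\in C$ will do.)

Let $t_0=r/(2\max_i\|v_i\|)$. Let $\gamma_\delta$ be the Euler polygon on $[0,t_0]$ with vertices $x_0=0$, $x_{j+1}=x_j+hv(x_j)$. Since $g'_\delta$ is uniformly continuous on the ball concerned, a small enough step $h$ gives

$$bg_\delta(\gamma_\delta(t))\le bg_\delta(0)-\varepsilon t\qquad(b\in B_1,\ 0\le t\le t_0).$$

Each $\gamma_\delta$ satisfies (4). Along some sequence $\delta\downarrow0$, they therefore converge uniformly to a $V$-arc $\gamma$. Then $bg(\gamma(t))\le bg(0)-\varepsilon t\le-\varepsilon t$ for $b\in B_1$. For $b\in B\setminus B_1$ we have $bg(\gamma(t))\le-\eta+O(t)$, uniformly in $b$. This proves the second part of (5).

Finally, $\gamma(t)\in tC$. Since $f$ is Lipschitz near $0$ and $C$ is compact,

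$$\limsup_{t\downarrow0}\ \max_{w\in C}\,t^{-1}[f(tw)-f(0)]\le\max_{w\in C}f^0(0;w)\le-2\varepsilon,$$

which proves the first part. ∎

## 2. Conditions for a single multiplier

**THEOREM 1.** *Let $X$ be a normed space, $a\in\Delta\subset X$, and $V\subset X$ a convex cone. The following are equivalent.*

(i) *One multiplier suffices on $V$.*

(ii) *Every problem (1) with $f$ linear, $S=\mathbf R^p_+$ for some $p\le\dim V$, and a local minimum at $a$, has one multiplier on $V$.*

(iii) *$\Delta$ touches every $V$-arc.*

PROOF. Take $a=0$. Assume (iii), and suppose that some problem does not have one multiplier. Let $\gamma$ be given by Lemma 2. There are $t_j\downarrow0$ and $x_j\in\Delta$ with $\|x_j-\gamma(t_j)\|=o(t_j)$. By (5) and the Lipschitz property, $x_j$ is feasible and $f(x_j)<f(0)$ for large $j$. This contradicts the local minimum, so (i) holds. Clearly (i) implies (ii).

Suppose now that (iii) fails. After shortening, some $V$-arc satisfies

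$$(7)\qquad \operatorname{dist}(\gamma(t),\Delta)\ge ct\qquad(0\le t\le t_0)$$

with $c>0$. Let $E$ be the span of its polytope $C$, and let $p=\dim E$. Choose a linear functional $\ell$ on $E$ which is positive on $C$. Use $\ell(\gamma(t))$ as a new parameter, and divide each vertex $v$ of $C$ by $\ell(v)$. This preserves (4) and (7), with new $c$ and $t_0$. So we may assume that $\ell=1$ on $C$ and $\ell(\gamma(t))=t$. Fix $w_0\in C$, and extend $\gamma$ to $\mathbf R$ with velocity $w_0$ outside $[0,t_0]$. Then (4) still holds.

Let $P$ be a continuous projection of $X$ onto $E$, and extend $\ell$ to $X$ as $\ell\circ P$. The space $H=E\cap\ker\ell$ has dimension $p-1$. It therefore carries linear functionals $\phi_1,\dots,\phi_p$ with $\max_i\phi_i(u)\ge\|u\|$ for all $u\in H$. Take $S=\mathbf R_+^p$, $e=(1,\dots,1)$, $f=-\ell$, and

$$g_i(x)=\phi_i\big(Px-\gamma(\ell(x))\big)+\|x-Px\|-\tfrac12c\,\ell(x)\qquad(1\le i\le p).$$

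If all $g_i(x)\le0$ and $t=\ell(x)\in(0,t_0]$, then $\|x-\gamma(t)\|\le ct/2$, so $x\notin\Delta$ by (7). Hence $0$ is a local minimum.

Given $b\in B$, let $\phi=\sum b_i\phi_i$, and let $w$ minimize $\phi(\cdot-w_0)$ on $C$. For any $y\in X$ and $\alpha>0$, (4) gives $w'\in C$ such that

$$\alpha^{-1}[bg(y+\alpha w)-bg(y)]=\phi(w-w')-\tfrac12c\le-\tfrac12c .$$

Also $f(w)=-1$, so $w\in D(b)$. By Lemma 1, (ii) fails. ∎

Condition (iii) holds if $t^{-1}\operatorname{dist}(a+tv,\Delta)\to0$ as $t\downarrow0$ for each $v\in V$, since this convergence is uniform on polytopes. This case includes the Clarke tangent cone. But (iii) asks for much less. Let

$$(8)\qquad \Delta=\{0\}\cup\{x\colon\|x\|=2^{-j}\text{ for some integer }j\ge1\},\qquad a=0 .$$

Only $v=0$ has the limit property just stated. Yet every $X$-arc crosses infinitely many of these spheres, so one multiplier suffices on $V=X$.

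On the other hand, a convex tangent cone is not enough, even for $S=\mathbf R^2_+$. Let $X=\mathbf R^2$, $\psi(t)=t\sin\log|t|$, $\psi(0)=0$, and

$$f(x)=-x_2,\qquad g_{1,2}(x)=\pm\big(x_1-\psi(x_2)\big)-\tfrac14x_2,\qquad \Delta=\{x\colon|x_1-\psi(x_2)|\ge\tfrac12x_2\}.$$

The only feasible point is $0$. Every open ray from $0$ meets $\Delta$ arbitrarily near $0$, so the tangent cone is $\mathbf R^2$. Since $|\psi'|\le\sqrt2$, the set $D(b)$ contains $(-2,1)$ if $b_1\ge b_2$, and contains $(2,1)$ otherwise. So this problem does not have one multiplier.

The same failure occurs for every sufficiently thin set.

**THEOREM 2.** *Let $s\ge0$ and $K>0$. Assume that, for all small $t>0$ and all $\varepsilon\in(0,1)$, the set $\{x\in\Delta\colon\|x-a\|\le t\}$ can be covered by at most $K\varepsilon^{-s}$ balls of radius $\varepsilon t$. If one multiplier suffices on the convex cone $V$, then $\dim V\le s+1$.*

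PROOF. Take $a=0$, and suppose that $V$ contains $p>s+1$ linearly independent vectors. Let $v_0$ be the barycentre of their simplex, and let $H$ be the $(p-1)$-dimensional subspace parallel to it. Choose a cube $U\subset H$, centred at $0$, such that $v_0+3U$ lies in the simplex. Give $U$ normalized Lebesgue measure. For $u,u'\in U$, let $I(u,u')$ be the segment of points

$$\theta(v_0+u)+\tfrac12(1-\theta)(v_0+u'),\qquad0\le\theta\le1 .$$

Call $(u,u')$ *$j$-bad* if $\operatorname{dist}(I(u,u'),2^j\Delta)<\varepsilon$.

These segments lie in a fixed bounded set. So, for $j\ge j_0$ with $j_0$ independent of $\varepsilon$, every $j$-bad segment meets one of $O(\varepsilon^{-s})$ balls of radius $2\varepsilon$. Fix one such ball, met by some segment at parameter $\theta_0$. The coefficient of $v_0$ along each segment is $(1+\theta)/2$, so any segment meeting the ball does so at $\theta=\theta_0+O(\varepsilon)$. For such a segment, $\theta_0u+\frac12(1-\theta_0)u'$ lies within $O(\varepsilon)$ of a fixed point of $H$. One of the two coefficients is at least $1/3$, so these pairs have measure $O(\varepsilon^{p-1})$.

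The $j$-bad pairs thus have measure $O(\varepsilon^{p-1-s})$, uniformly in $j\ge j_0$. Fix $\varepsilon$ so that this measure is at most $1/9$. Let $G_j$ be the set of $u$ for which $\{u'\colon(u,u')\text{ is }j\text{-bad}\}$ has measure at most $1/3$. Then $U\setminus G_j$ has measure at most $1/3$. We can therefore choose $u_j\in G_j$ successively, for $j\ge j_0$, so that $(u_j,u_{j+1})$ is never $j$-bad.

Set $\gamma(0)=0$ and $\gamma(2^{-j})=2^{-j}(v_0+u_j)$, and interpolate linearly. The velocities $v_0+2u_j-u_{j+1}$ lie in $v_0+3U$, so $\gamma$ is a $V$-arc. It satisfies $\operatorname{dist}(\gamma(t),\Delta)\ge\varepsilon t$, contrary to Theorem 1. ∎

The set (8), with $X=V=\mathbf R^n$ and $n\ge2$, attains equality in Theorem 2.

## 3. Necessary conditions with several multipliers

Craven's hypothesis concerns arcs of dimension one, and Theorem 1 concerns arcs of every dimension. Between these extremes, each additional dimension saves one multiplier. The projection step in the next proof is that of the transversal theorem of Horn [8] and Klee [9].

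**THEOREM 3.** *Let $V$ be a convex cone of finite dimension $n$, and let $1\le d\le n$. If $\Delta$ touches every $V$-arc of dimension at most $d$, then $n-d+1$ multipliers suffice on $V$. If, in addition, $B$ has only $q$ extreme points, then (1) has $\min(n-d+1,q)$ multipliers on $V$.*

PROOF. Let $k=n-d+1$, and suppose that (1) does not have $k$ multipliers. Then $D\ne\varnothing$. We find a subspace $E$, of dimension at most $d$, which meets $D$ and every $D(b)$, $b\in B_0$. If $B_0$ is empty, the span of a point of $D$ will do.

Otherwise, apply Lemma 1 and the compactness of $B_0^k$. There are $v_1,\dots,v_N\in D$ such that each intersection $D(b_1)\cap\dots\cap D(b_k)$ contains some $v_i$. Their convex hull misses $0$. After rescaling them, we may thus assume that they lie in an affine hyperplane $L$ of $\operatorname{span}V$, with $0\notin L$. Let $C$ be their convex hull. By compactness again, there is $\varepsilon>0$ such that every $k$ of the compact convex sets

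$$K(b)=\{v\in C\colon(bg)^0(a;v)\le-\varepsilon\}\subset D(b),\qquad b\in B_0,$$

have a common point.

Let $\pi$ be an affine map of $L$ onto $\mathbf R^{k-1}$. By Helly's theorem, all the sets $\pi(K(b))$ contain some point $z$. The flat $\pi^{-1}(z)$ has dimension $n-k=d-1$ and meets every $K(b)$. Its linear span is the required $E$.

By Lemma 1, the problem does not have one multiplier on $V\cap E$. By Theorem 1, some $(V\cap E)$-arc is not touched by $\Delta$. This contradicts the hypothesis.

For the last assertion, write each $\lambda_j$ in (3) as a nonnegative combination of the extreme points of $B$. Those which occur lie in $B_0$, because $bg(a)\le0$ on $B$. Since $(\lambda g)^0(a;v)$ is sublinear in $\lambda$, collecting terms gives (3) with at most $q$ multipliers. ∎

## 4. Lower bounds for the number of multipliers

From now on $a=0$, and $|\cdot|$ denotes a Euclidean or Hilbert norm. The lower bound depends on choosing a vector from every $k$-dimensional subspace, so that any $k$ of the chosen vectors have a common direction of descent, with uniform bounds.

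**LEMMA 3.** *Let $1\le k\le n$, and let $u\in\mathbf R^n$ be a unit vector. There are a number $R\ge1$ and, for each $k$-dimensional subspace $M\subset\mathbf R^n$, a vector $\nu(M)\in M$ with $|\nu(M)|\le1$, having the following property. For any such subspaces $M_1,\dots,M_k$, some $v$ satisfies*

$$(9)\qquad |v|\le R,\qquad\langle u,v\rangle\le-1,\qquad\langle\nu(M_j),v\rangle\le-1\quad(1\le j\le k).$$

PROOF. Given $M_1,\dots,M_k$, a generic linear map $\mathbf R^n\to\mathbf R^k$ is injective on each of them. By compactness of the Grassmannian, there are $c>0$ and linear maps $\pi_1,\dots,\pi_J\colon\mathbf R^n\to\mathbf R^k$ of norm $1$ such that any $k$ subspaces have a common good index. Here $r$ is called *good* for $M$ if $|\pi_rx|\ge c|x|$ for all $x\in M$.

Set $\delta_0=1/4$. For $r=1,\dots,J$ in turn, choose a finite set $P_r\subset\mathbf R^k$ such that every point of the closed unit ball is within $c\delta_{r-1}/2$ of $P_r$, and any $k$ or fewer distinct points of $P_r$ are linearly independent. Choose $R_r\ge1$ so that, for any $k$ or fewer points $p\in P_r$, the equations $\langle p,z\rangle=-2$ have a common solution with $|z|\le R_r$. Set $\delta_r=\min(\delta_{r-1}/2,\,1/R_r)$.

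Given $M$, take $x_0\in M$ of length $1/2$, in the direction of the orthogonal projection of $u$ on $M$ if that projection is nonzero. Define $x_1,\dots,x_J\in M$ as follows. If $r$ is not good for $M$, let $x_r=x_{r-1}$. If $r$ is good, then $\pi_r$ maps $M$ onto $\mathbf R^k$, and we choose $x_r$ with

$$\pi_rx_r\in P_r,\qquad|x_r-x_{r-1}|\le\delta_{r-1}/2 .$$

This is possible because all these points stay within $1/4$ of $x_0$, and so in the unit ball. Let $\nu(M)=x_J$. Then $|\nu(M)-x_r|\le\delta_r$ for $0\le r\le J$. In particular, $|\nu(M)|\le1$ and $\langle u,\nu(M)\rangle\ge0$.

Now let $r$ be good for all of $M_1,\dots,M_k$. Choose $z$ as above for the corresponding points $\pi_rx_r\in P_r$, and let $w=\pi_r^{T}z$. Then $|w|\le R_r$, and

$$\langle\nu(M_j),w\rangle\le-2+\delta_rR_r\le-1 .$$

So $v=w-(R_r+1)u$ satisfies (9), with $R=1+2\max_rR_r$. ∎

The constraint functions will be built from slowly varying linear maps. Let $A(\theta)$, $\theta\in\mathbf R$, be a periodic $C^1$ family of continuous linear maps from a Hilbert space into $Y$. Define

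$$(10)\qquad \sigma(r)=\log\log(3+1/r),\qquad G(x)=A(\sigma(|x|))\,x,\qquad G(0)=0 .$$

For $x\ne0$ we have $G'(x)=A(\sigma(|x|))+O\big(|x|\,|\sigma'(|x|)|\big)$. The function $r\sigma'(r)$ is bounded, and tends to $0$ as $r\downarrow0$. Hence $G$ is Lipschitz, and

$$(11)\qquad (bG)^0(0;v)=\max_\theta\,\langle b,A(\theta)v\rangle .$$

Indeed, "$\le$" follows by integrating $G'$ along segments near $0$. The reverse inequality follows from the quotients $G(\alpha v)/\alpha$, since $\sigma(r)$ takes every value, modulo the period, at arbitrarily small $r$.

**LEMMA 4.** *Let $k\ge0$ and $R\ge1$, and let $u,\nu_1,\dots,\nu_N\in\mathbf R^n$ satisfy $|u|=1$ and $|\nu_i|\le1$. Assume that, for any $k$ or fewer indices, some $v$ with $|v|\le R$ and $\langle u,v\rangle\le-1$ satisfies $\langle\nu_i,v\rangle\le-1$ for those indices $i$. Set*

$$\varepsilon=1/(4R),\qquad Z_i=\{x\colon\langle\nu_i,x\rangle\ge-\varepsilon|x|\}.$$

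*If $B$ has at least $N$ extreme points, then there is a problem (1) on $X=\mathbf R^n$, with $f=\langle u,\cdot\rangle$, $g$ smooth away from $0$, and $\Delta$ closed, such that*

(a) *$0$ is the only feasible point;*

(b) *$\Delta$ touches every $X$-arc which lies in one of the sets $Z_i$;*

(c) *the problem does not have $k$ multipliers on $X$.*

PROOF. The exposed points of $B$ are dense among its extreme points [10, Theorem 18.6]. So $B$ has distinct exposed points $b^1,\dots,b^N$. Since $\langle b,e\rangle=1$ on $B$, there are $p_i\in Y$ with $\langle b,p_i\rangle\ge0$ on $B$, with equality exactly at $b^i$. For $b\in B$, let $i(b)$ be an index minimizing $\langle b,p_i\rangle$. When $N\ge2$, the second smallest of these numbers is continuous and positive on $B$. Hence, in all cases, there is $c>0$ such that $\langle b,p_i\rangle\ge c$ whenever $i\ne i(b)$. Define

$$A_ix=\langle\nu_i,x\rangle e+c^{-1}(R+1)\langle u,x\rangle p_i .$$

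Let $A(\theta)$ be a smooth curve of period $N$ in the convex hull of the $A_i$, equal to $A_i$ on $J_i=i+N\mathbf Z+[-\frac14,\frac14]$. With $G$ from (10), set

$$g(x)=G(x)+2\varepsilon|x|e,\qquad\Delta=\{0\}\cup\bigcup_i\{x\in Z_i\setminus\{0\}\colon\sigma(|x|)\in J_i\}.$$

The set $\Delta$ is closed. On its $i$th part,

$$(12)\qquad b^ig(x)=\langle\nu_i,x\rangle+2\varepsilon|x|\ge\varepsilon|x|>0 .$$

This proves (a). Along an arc in $Z_i$, the continuous function $\sigma(|\gamma(t)|)$ tends to $\infty$ as $t\downarrow0$. So the arc meets $\Delta$ at arbitrarily small $t>0$, which proves (b).

Given $b_1,\dots,b_k\in B$, choose $v$ for the indices $i(b_1),\dots,i(b_k)$. If $i=i(b_j)$, then $\langle b_j,A_iv\rangle\le\langle\nu_i,v\rangle\le-1$. If $i\ne i(b_j)$, then $\langle b_j,A_iv\rangle\le R-(R+1)=-1$. By (11),

$$(b_jg)^0(0;v)\le-1+2\varepsilon R=-\tfrac12\qquad(1\le j\le k).$$

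Also $f(v)\le-1$. Lemma 1 now gives (c). ∎

**THEOREM 4.** *Let $X=V=\mathbf R^n$. Let $S$ be given, and let $q\le\infty$ be the number of extreme points of $B$.*

(i) *There is a problem (1) with a minimum at $0$, with $f$ linear, $g$ smooth away from $0$, and $\Delta$ closed with tangent cone $\mathbf R^n$, for which the least number of multipliers is exactly $\min(n,q)$.*

(ii) *Let $1\le d\le n$. There is a finite $N(n,d)$ such that, if $q\ge N(n,d)$, there is a problem of the same kind in which $\Delta$ touches every $V$-arc of dimension at most $d$, and the least number of multipliers is exactly $n-d+1$. This applies to every nonpolyhedral $S$, and to $\mathbf R^m_+$ for all large $m$.*

PROOF. The upper bounds come from Theorem 3. Fix a unit vector $u$.

(i) Let $N=\min(n,q)$. Choose $\nu_1,\dots,\nu_N$ in the unit ball of $u^\perp$, with sum zero, and with every $N-1$ of them linearly independent. Any $N-1$ of them remain independent when $u$ is adjoined. So Lemma 4 applies with $k=N-1$ and some $R$. Since $\sum\nu_i=0$, every ray from $0$ lies in some $Z_i$. Hence the tangent cone of $\Delta$ is $\mathbf R^n$.

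(ii) If $d=n$, use Lemma 4 with $k=0$, $N=1$ and $\nu_1=0$. Otherwise let $k=n-d$, and take $R$ and $\nu(\cdot)$ from Lemma 3. From the bounded set of all vectors $\nu(M)$, select $\nu_1,\dots,\nu_N$ so that each $\nu(M)$ is within $\varepsilon=1/(4R)$ of some $\nu_i$. Set $N(n,d)=N$. By (9), Lemma 4 applies.

Let $E$ be any $d$-dimensional subspace, and choose $i$ with $|\nu_i-\nu(E^\perp)|\le\varepsilon$. Since $\nu(E^\perp)$ is orthogonal to $E$, we have $E\subset Z_i$. Thus $\Delta$ touches every $V$-arc of dimension at most $d$, while the problem does not have $n-d$ multipliers. ∎

REMARKS. These examples can be put in Kuhn Tucker form, at the cost of one more variable. In Lemma 4, minimize $t+\varepsilon f(x)$ subject to $te-g(x)\in S$ and $(x,t)\in\Delta\times\mathbf R$. By (12), the origin is a minimum. The directions $(0,\pm1)$ in (3) give $\tau=\sum_j\langle\lambda_j,e\rangle$, so $\tau>0$. The directions $(v,0)$ show that $k$ multipliers still do not exist.

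Lemma 3 also shows that the flat in the proof of Theorem 3 has the least possible dimension. For $k<n$, consider the compact convex sets

$$\{v\colon\langle u,v\rangle=-1,\ |v|\le R,\ \langle\nu(M),v\rangle\le-1/R\}.$$

They lie in an affine space of dimension $n-1$, and every $k$ of them intersect. No flat of dimension $n-1-k$ in that space meets them all, as is seen by taking $M$ orthogonal to its span. For pairwise intersecting sets in $\mathbf R^3$ with no line transversal, an example is recorded in [1, Section 8.1].

When $1<d<n$ and $q<N(n,d)$, the bound of Theorem 3 is not claimed to be exact.

## 5. Multiplier measures

Let $Y=\mathbf R^3$, $S=\{y\colon y_0\ge(y_1^2+y_2^2)^{1/2}\}$ and $e=(1,0,0)$. Then $B$ is the disc $\{(1,\beta)\colon|\beta|\le1\}$. Its boundary circle consists of the points $b_\theta=(1,\cos\theta,\sin\theta)$.

**THEOREM 5.** *Let $\mu$ be any Borel probability measure on this circle. There is a problem (1) with this cone $S$, on a separable Hilbert space $X$, with a minimum at $0$, $f$ linear, and $\Delta$ closed with tangent cone $V=X$, for which the nonzero solutions $(\tau,\rho)$ of (2) are exactly the positive multiples of $(1,\mu)$.*

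PROOF. Let $w(\theta)\in\ell^2$ have the coordinates

$$2^{-j}\Big(\cos j\theta-\int\cos j\theta'\,\mu(d\theta')\Big),\qquad2^{-j}\Big(\sin j\theta-\int\sin j\theta'\,\mu(d\theta')\Big)\qquad(j\ge1).$$

Then $w$ is periodic and $C^1$, and $\int w\,d\mu=0$. Let $p(\theta)=(1,-\cos\theta,-\sin\theta)$. For $x=(z,s)\in\ell^2\times\mathbf R$, set

$$A(\theta)x=\langle w(\theta),z\rangle e-s\,p(\theta),$$

and define $G$ by (10). On $X=\ell^2\times\mathbf R\times\mathbf R$, take

$$f(x,t)=t,\qquad g(x,t)=G(x)-te,\qquad\Delta=\{(x,t)\colon x=0\text{ or }\langle w(\sigma(|x|)),z\rangle\ge0\}.$$

The set $\Delta$ is closed. For each $z$, some $\theta$ satisfies $\langle w(\theta),z\rangle\ge0$, because $\int w\,d\mu=0$. So every open ray from $0$ meets $\Delta$ arbitrarily near $0$, and the tangent cone is $X$.

If $(x,t)$ is feasible with $x\ne0$, and $\theta=\sigma(|x|)$, then $t\ge b_\theta G(x)=\langle w(\theta),z\rangle\ge0$. If $x=0$, feasibility also gives $t\ge0$. Thus $0$ is a minimum.

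From (11),

$$(13)\qquad (bg)^0(0;(z,s,t))=\max_\theta\big[\langle w(\theta),z\rangle-s\langle b,p(\theta)\rangle\big]-t .$$

At $b=b_\theta$ this is at least $\langle w(\theta),z\rangle-t$. Since $g(0)=0$, it follows that $(1,\mu)$ satisfies (2).

Conversely, let $(\tau,\rho)$ satisfy (2). The directions $(0,0,\pm1)$ give $\tau=\rho(B)$. In the direction $(0,1,0)$, the value of (13) at $b=(1,\beta)$ is $|\beta|-1$. So $\rho$ is carried by the circle.

In the direction $(z,s,0)$, the value of (13) at $b_\theta$ decreases to $\langle w(\theta),z\rangle$ as $s\to\infty$. Bounded convergence gives $\int\langle w,z\rangle\,d\rho\ge0$ for every $z$, and so $\int w\,d\rho=0$. Therefore $\rho$ and $\tau\mu$ have the same Fourier coefficients, and $\rho=\tau\mu$. ∎

In particular, when $\mu$ is normalized arc length, no measure with an atom satisfies (2), although the constraint takes its values in $\mathbf R^3$.

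## References

[1] I. Bárány and G. Kalai, 'Helly-type problems', *Bull. Amer. Math. Soc.* **59** (2022), 471–502.

[2] F. H. Clarke, *Optimization and nonsmooth analysis* (Wiley, New York, 1983).

[3] F. H. Clarke and Yu. S. Ledyaev, 'Mean value inequalities', *Proc. Amer. Math. Soc.* **122** (1994), 1075–1083.

[4] B. D. Craven, 'On quasidifferentiable optimization', *J. Austral. Math. Soc. Ser. A* **41** (1986), 64–78.

[5] K. Fan, I. Glicksberg and A. J. Hoffman, 'Systems of inequalities involving convex functions', *Proc. Amer. Math. Soc.* **8** (1957), 617–622.

[6] F. J. Gould and J. W. Tolle, 'A necessary and sufficient qualification for constrained optimization', *SIAM J. Appl. Math.* **20** (1971), 164–172.

[7] J.-B. Hiriart-Urruty, 'Tangent cones, generalized gradients and mathematical programming in Banach spaces', *Math. Oper. Res.* **4** (1979), 79–97.

[8] A. Horn, 'Some generalizations of Helly's theorem on convex sets', *Bull. Amer. Math. Soc.* **55** (1949), 923–929.

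[9] V. L. Klee, 'On certain intersection properties of convex sets', *Canad. J. Math.* **3** (1951), 272–275.

[10] R. T. Rockafellar, *Convex analysis* (Princeton Univ. Press, Princeton, 1970).

[11] D. E. Ward, 'Convex subcones of the contingent cone in nonsmooth calculus and optimization', *Trans. Amer. Math. Soc.* **302** (1987), 661–682.

[12] J. Warga, 'Necessary conditions without differentiability assumptions in optimal control', *J. Differential Equations* **18** (1975), 41–62.
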